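# A short proof of the asymptotic efficiency of the NPMLE of smooth functionals for interval censoring, case 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geskus and Groeneboom (1999) proved that the nonparametric maximum likelihood estimator (NPMLE) of a smooth functional is asymptotically normal and efficient under interval censoring, case 2, when the observation times can be arbitrarily close. We give a short proof of their theorem. We assume that the event time has a density bounded away from zero and infinity on a compact interval, that the observation times have a Lipschitz density whose marginals have a positive sum there, and that the functional has a quadratic remainder and a gradient with Lipschitz derivative. These assumptions follow from the original ones, and the original positivity condition on the diagonal is not needed. The proof compares the NPMLE with two fixed perturbations of the true distribution. As a result, the integral equation for the canonical gradient has to be solved only at the true distribution, and no preliminary rate of convergence is required.

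*AMS subject classifications.* 62G05, 62G20, 62N01, 45A05.

*Key words and phrases.* Interval censoring, nonparametric maximum likelihood, asymptotic efficiency, convex models, integral equations.

## 1 Introduction

An event time $X$ with distribution function $F_0$ is interval censored if all we learn about it is its position relative to some random observation times. In case 1 there is one observation time, and in case 2 there are two, $U<V$. The value of $F_0$ at a point cannot be estimated at rate $\sqrt n$ from such data, but a smooth functional $K(F_0)$, such as the mean, can. The question is whether the plug-in estimator $K(\hat F_n)$, where $\hat F_n$ is the NPMLE, attains the information lower bound.

In case 1 the canonical gradient is explicit, and efficiency was established in GROENEBOOM AND WELLNER (1992) and HUANG AND WELLNER (1995). In case 2 the gradient is known only through an integral equation. If $V-U$ stays away from zero, this is a Fredholm equation, and efficiency was proved in GESKUS AND GROENEBOOM (1996, 1997). If the density of $(U,V)$ is positive on the diagonal, the kernel is not integrable. Efficiency in this situation is Theorem 3.2 of GESKUS AND GROENEBOOM (1999), a paper we will call GG99. The later accounts in GROENEBOOM (2013, 2025) refer to GG99 for this case.

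The proof in GG99 starts from a score equation at $\hat F_n$. The integral equation therefore has to be extended to discrete distribution functions, and its solutions have to be controlled uniformly near $F_0$. A rate of convergence from VAN DE GEER (1996) and a chaining argument designed for ratios with small denominators then complete the proof. The general methods for convex models also use gradients at distributions other than the true one. VAN DER LAAN (1994) imposes a Donsker condition on a family of such gradients, and VAN DE GEER (1997) uses gradients at convex combinations of $\hat F_n$ and $F_0$.

We replace the score equation by two inequalities. Suppose that the least favorable direction $a$ at $F_0$ is bounded. Then $dF_\pm=(1\pm\tau a)\,dF_0$ defines two distributions, for a small fixed $\tau>0$, and the likelihood cannot increase on the segment from $\hat F_n$ to either of them. These two facts bound the linearization error of the estimator from above and from below. They also give all that we need to know about the distance from $\hat F_n$ to $F_0$.

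The ingredients have the following sources.

- Differentiating the likelihood from $\hat F_n$ towards $F_0$ itself is the consistency argument of JEWELL (1982), which GROENEBOOM AND WELLNER (1992) apply to interval censoring.
- The bounded ratios $g_F$ of section 3 come from work on consistency and rates in convex models; see PFANZAGL (1988) and VAN DE GEER (1993, 1996).
- Our proof that $a$ is bounded is a shortened form of the argument in section 2 of GG99. The regularization of the kernel, the factor $F_0(1-F_0)$ and the inspection of the largest derivative are all taken from there.

What is new, to our knowledge, is the derivation of efficiency from the comparison with $F_+$ and $F_-$.

The paper is organized as follows. Section 2 gives the assumptions and constructs the canonical gradient. Section 3 contains the main result, Theorem 3.1. The appendix deals with a convention in the definition of the NPMLE. No result of GG99 is assumed, and the three textbook facts on empirical processes that we use are stated in section 3.

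## 2 The model; the information lower bound

### 2.1 The model and the assumptions

Let $X$ have distribution function $F_0$ on $[0,M]$. Let $(U,V)$ be independent of $X$, with density $h$ on the triangle $\{0\le u<v\le M\}$ and marginal densities
$$h_1(x)=\int_x^M h(x,v)\,dv,\qquad h_2(x)=\int_0^x h(u,x)\,du .$$
We observe $n$ independent copies of $W=(U,V,\Delta,\Gamma)$, where $\Delta=1_{\{X\le U\}}$ and $\Gamma=1_{\{U<X\le V\}}$. The conditions on the distributions are:

**(D1)** $h_1+h_2>0$ on $[0,M]$.

**(D2)** $h$ is Lipschitz on the triangle.

**(D3)** $F_0$ has a density $f_0$ that is bounded away from zero and infinity on $[0,M]$.

Let $\mathcal F$ be the convex class of all distribution functions with $F(0)=0$ and $F(M)=1$. The conditions on the functional $K:\mathcal F\to\mathbb R$ are:

**(F1)** $K$ is pathwise differentiable at $F_0$ in the uncensored model, with canonical gradient $\tilde\kappa\in L_2^0(F_0)$. Here $L_2^0$ denotes the square integrable functions with mean zero.

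**(F2)** For $F\in\mathcal F$,
$$K(F)-K(F_0)=\int\tilde\kappa\,d(F-F_0)+O\Big(\int_0^M(F-F_0)^2\,dx\Big).$$

**(F3)** $\tilde\kappa$ has a Lipschitz derivative $k$ on $[0,M]$.

All of these follow from the hypotheses of Theorem 3.2 in GG99. There $f_0$ is bounded above by their (M1) and below by their (D3). The functions $h$ and $k$ are continuous and piecewise differentiable in each variable with bounded derivatives, and hence Lipschitz. GG99 also assume that $h(t,t)$ is bounded away from zero, which we do not.

We extend $h$ by continuity and symmetry to a Lipschitz function on $[0,M]^2$. An observation tells us that $X$ lies in an interval $(\alpha,\beta]$, which is one of $(0,U]$, $(U,V]$ and $(V,M]$. We regard $\alpha$ and $\beta$ as functions of $W$. Let $\mu$ be the product of the law of $(U,V)$ and counting measure on the three values of $(\Delta,\Gamma)$. For nonnegative or bounded $\chi$,
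$$\int\chi(\alpha,\beta)\,d\mu=\int_0^M\chi(0,u)h_1(u)\,du+\iint_{u<v}\chi(u,v)h(u,v)\,du\,dv+\int_0^M\chi(v,M)h_2(v)\,dv. \tag{2.1}$$
If $X\sim F\in\mathcal F$, the density of $W$ with respect to $\mu$ is
$$q_F=F(\beta)-F(\alpha).$$
We write $q_0=q_{F_0}$, $Q_0$ for the true law of $W$, $Q_n$ for the empirical measure, and $Qg=\int g\,dQ$. Note that $q_0>0$ $\mu$-almost everywhere.

The score operator $L:L_2^0(F_0)\to L_2^0(Q_0)$ and its adjoint are
$$La=E\{a(X)\mid W\}=\frac1{q_0}\int_\alpha^\beta a\,dF_0,\qquad L^*\theta(x)=E\{\theta(W)\mid X=x\}.$$
The canonical gradient in the observation space is the unique element $\tilde\theta$ of the closure of the range of $L$ with $L^*\tilde\theta=\tilde\kappa$, when such an element exists. The information lower bound is then $Q_0\tilde\theta^2$; see VAN DER VAART (1991).

### 2.2 The canonical gradient for case 2

We will show that $\tilde\theta=La$ for a bounded function $a$. Put $b=F_0(1-F_0)$ and
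$$c_0=\min_{x\in[0,M]}\int_0^M b(y)h(x,y)\,dy .$$
The integral is continuous in $x$. It is positive because $b>0$ on $(0,M)$ and $\int_0^Mh(x,y)\,dy=h_1(x)+h_2(x)>0$. So $c_0>0$. Next put $m=F_0h_2+(1-F_0)h_1$. Then
$$m(x)=\int_0^xF_0(x)h(x,y)\,dy+\int_x^M\{1-F_0(x)\}h(x,y)\,dy\ \ge\ c_0, \tag{2.2}$$
since in both integrals the coefficient of $h(x,y)$ is at least $b(y)$. Hence $d=b/m$ is Lipschitz, positive on $(0,M)$ and zero at the endpoints.

For $\epsilon\ge0$ define
$$R_\epsilon\phi(x,y)=\frac{\phi(x)-\phi(y)}{|F_0(x)-F_0(y)|+\epsilon},\qquad T_\epsilon\phi(x)=\int_0^MR_\epsilon\phi(x,y)\,h(x,y)\,dy,$$
and consider the equation
$$\phi=d\cdot(k-T_\epsilon\phi)\quad\text{on }[0,M]. \tag{2.3}$$
For $\epsilon=0$ this is the integral equation of GG99 at $F_0$. We first solve it for $\epsilon>0$.

**Lemma 2.1** *Assume (D1) to (D3) and (F3), and let $B=\|k\|_\infty/c_0$. For each $\epsilon>0$, equation (2.3) has a Lipschitz solution $\phi_\epsilon$ with $|\phi_\epsilon|\le Bb$.*

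**Proof:** Let $j(x,y)=h(x,y)/\{|F_0(x)-F_0(y)|+\epsilon\}$, a nonnegative Lipschitz function. Equation (2.3) says that $\phi=S\phi$, where
$$S\phi(x)=\frac{d(x)\{k(x)+\int_0^M j(x,y)\phi(y)\,dy\}}{1+d(x)\int_0^M j(x,y)\,dy}.$$
The map $S$ is an order preserving contraction of $C[0,M]$, and its values are Lipschitz functions. It therefore suffices to show that $S$ maps the closed set $\{|\phi|\le Bb\}$ into itself.

With $s=|F_0(x)-F_0(y)|/\{|F_0(x)-F_0(y)|+\epsilon\}\in[0,1]$ we have
$$R_\epsilon b(x,y)=s\,\mathrm{sgn}(x-y)\{1-F_0(x)-F_0(y)\}.$$
Together with (2.2) this gives
$$\begin{aligned}m(x)+T_\epsilon b(x)&=\int_0^x\big[(1-s)F_0(x)+s\{1-F_0(y)\}\big]h(x,y)\,dy\\&\quad+\int_x^M\big[(1-s)\{1-F_0(x)\}+sF_0(y)\big]h(x,y)\,dy\ \ge\ c_0,\end{aligned}$$
because each bracket is a convex combination of two numbers that are at least $b(y)$. Multiplication by $Bd$ yields $Bb+d\cdot T_\epsilon(Bb)\ge d\cdot|k|$. Hence $S(Bb)\le Bb$ and $S(-Bb)\ge-Bb$, and the claim follows because $S$ preserves order. □

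**Lemma 2.2** *The Lipschitz constants of the functions $\phi_\epsilon$ of Lemma 2.1 have a bound that does not depend on $\epsilon$.*

**Proof:** Write $\phi=\phi_\epsilon$, $R=R_\epsilon\phi$ and $\Lambda=\operatorname{ess\,sup}|\phi'|/f_0<\infty$. Changing the signs of $\phi$ and $k$ if necessary, we may assume that $\Lambda=\operatorname{ess\,sup}\phi'/f_0$. The constants $C$ below do not depend on $\epsilon$ or $x$.

All functions in (2.3) are Lipschitz. By Fubini's theorem and dominated convergence we may differentiate under the integral sign at almost every $x$, obtaining
$$\phi'=d'\cdot(k-T_\epsilon\phi)+d\cdot\Big\{k'-\int_0^MR\,\partial_xh\,dy-\int_0^Mh\,\partial_xR\,dy\Big\}. \tag{2.4}$$
Three terms need a bound. First, on $(0,M)$,
$$|k-T_\epsilon\phi|=|\phi|/d\le Bm\le C.$$
Second, $|R|\le\Lambda$ and $|R|\le B/|F_0(x)-F_0(y)|$. Taking the geometric mean and using (D3), we find
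$$\int_0^M|R(x,y)|\,dy\le C\sqrt\Lambda\int_0^M|x-y|^{-1/2}\,dy\le C\sqrt\Lambda .$$
Third, since $|R|\le\Lambda$ and $\phi'\le\Lambda f_0$,
$$\partial_xR(x,y)=\frac{\phi'(x)-\mathrm{sgn}(x-y)f_0(x)R(x,y)}{|F_0(x)-F_0(y)|+\epsilon}\ \ge\ -\frac{\Lambda f_0(x)-\phi'(x)}{\epsilon}.$$
Inserting these bounds in (2.4) and dividing by $f_0$ gives, almost everywhere,
$$\frac{\phi'}{f_0}\le C\Big\{1+\sqrt\Lambda+\frac1\epsilon\Big(\Lambda-\frac{\phi'}{f_0}\Big)\Big\}.$$
Keep $\epsilon$ fixed, and take a sequence of points at which this holds and $\phi'/f_0\to\Lambda$. We get $\Lambda\le C(1+\sqrt\Lambda)$, which bounds $\Lambda$ independently of $\epsilon$. □

**Theorem 2.1** *Assume (D1) to (D3), (F1) and (F3). There is a bounded $a\in L_2^0(F_0)$ such that $\tilde\theta=La$ satisfies*
$$\int\tilde\theta\,(q_F-q_0)\,d\mu=\int\tilde\kappa\,d(F-F_0)\qquad\text{for all }F\in\mathcal F. \tag{2.5}$$
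*This $\tilde\theta$ is the canonical gradient in the observation space.*

**Proof:** By the two lemmas and the Arzelà–Ascoli theorem, $\phi_\epsilon$ converges uniformly, along some sequence $\epsilon\downarrow0$, to a Lipschitz function $\phi$ with $\phi(0)=\phi(M)=0$. The ratios $R_\epsilon\phi_\epsilon$ are uniformly bounded, so dominated convergence shows that $\phi$ solves (2.3) with $\epsilon=0$. Put $a=-\phi'/f_0$. Then $a$ is bounded, $\int a\,dF_0=0$, and
$$\tilde\theta=La=-\frac{\phi(\beta)-\phi(\alpha)}{F_0(\beta)-F_0(\alpha)} .$$

Let $D=F-F_0$, so that $D(0)=D(M)=0$. By (2.1), the symmetry of $h$ and the antisymmetry of $R_0\phi$,
$$-\int\tilde\theta\,(q_F-q_0)\,d\mu=\int_0^MD\,\Big\{\frac{\phi h_1}{F_0}+T_0\phi+\frac{\phi h_2}{1-F_0}\Big\}\,dx .$$
The expression in braces equals $\phi/d+T_0\phi=k$. Integration by parts gives $\int_0^MDk\,dx=-\int\tilde\kappa\,dD$, which proves (2.5).

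Finally, let $F$ be the point mass at $x\in(0,M]$. Since $Q_0\tilde\theta=0$ and $\int\tilde\kappa\,dF_0=0$, relation (2.5) becomes $L^*\tilde\theta(x)=\tilde\kappa(x)$. As $\tilde\theta$ lies in the range of $L$, it is the canonical gradient. □

## 3 Efficiency of the NPMLE

By an NPMLE $\hat F_n$ we mean any measurable choice of a maximizer of $\prod_{i=1}^nq_F(W_i)$ over $\mathcal F$. The likelihood is a continuous function of the values of $F$ at the observation times, so the maximum is attained.

GG99 maximize over step functions with jumps at the observation times and total mass at most one. If the missing mass is placed at $M$, their estimator becomes an NPMLE in our sense. By Lemma 4.1 there is no missing mass with probability tending to one. The theorem below therefore holds for their version as well.

We use the following standard results. As usual, $N_{[\,]}$ denotes a bracketing number.

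**(E1)** For each $r\ge1$ there is a constant $C_r$ such that the class $\mathcal M$ of monotone functions $\mathbb R\to[0,1]$ satisfies $\log N_{[\,]}(\eta,\mathcal M,L_r(P))\le C_r/\eta$ for all $\eta>0$ and all probability measures $P$. (VAN DER VAART AND WELLNER (1996), Theorem 2.7.5.)

**(E2)** A class $\mathcal G$ of measurable functions with $\int_0^1\{\log N_{[\,]}(\epsilon,\mathcal G,L_2(Q_0))\}^{1/2}d\epsilon<\infty$ is $Q_0$-Donsker. In particular, $\sup_{g\in\mathcal G}|(Q_n-Q_0)g|=O_p(n^{-1/2})$. (VAN DER VAART (1998), Theorem 19.5.)

**(E3)** If $g_n$ are random elements of a $Q_0$-Donsker class and $Q_0g_n^2\to0$ in probability, then $(Q_n-Q_0)g_n=o_p(n^{-1/2})$. (VAN DER VAART (1998), Lemma 19.24.)

For $F\in\mathcal F$ define
$$g_F=\frac{q_F-q_0}{q_F+q_0},\qquad \rho^2(F)=\int\frac{(q_F-q_0)^2}{q_F+q_0}\,d\mu .$$
From $q_0\le q_F+q_0\le2$ and (2.1) we get
$$Q_0g_F^2\le\rho^2(F),\qquad\int_0^M(F-F_0)^2(h_1+h_2)\,dx\le2\rho^2(F). \tag{3.1}$$

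**Theorem 3.1** *Assume (D1) to (D3) and (F1) to (F3), and let $\tilde\theta$ be the canonical gradient of Theorem 2.1. Then every NPMLE satisfies*
$$K(\hat F_n)-K(F_0)=Q_n\tilde\theta+o_p(n^{-1/2}), \tag{3.2}$$
*and consequently*
$$\sqrt n\,\{K(\hat F_n)-K(F_0)\}\xrightarrow{\mathcal D}N(0,Q_0\tilde\theta^2)\qquad\text{as }n\to\infty .$$

**Proof:** Write $\hat q=q_{\hat F_n}$ and $\hat g=g_{\hat F_n}$. Take $a$ from Theorem 2.1, and fix $\tau>0$ with $\tau\|a\|_\infty\le\frac12$. Then $dF_\pm=(1\pm\tau a)\,dF_0$ defines two members of $\mathcal F$, and
$$q_{F_\pm}=\psi_\pm q_0,\qquad\text{where }\ \psi_\pm=1\pm\tau\tilde\theta\in[\tfrac12,\tfrac32].$$
There are four steps.

**I.** Almost surely the likelihood of $F_0$ is positive, so $q_0$ and $\hat q$ are positive at all observations. The function $t\mapsto Q_n\log\{(1-t)\hat q+tq_{F_\pm}\}$ on $[0,1]$ is maximal at $t=0$. Its right derivative there is nonpositive, that is,
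$$Q_n(\psi_\pm\,q_0/\hat q)\le1 .$$
At the observations we have $-1<\hat g<1$, and therefore
$$\frac{q_0}{\hat q}=\frac{1-\hat g}{1+\hat g}\ge1-2\hat g .$$
Since $\psi_\pm\ge0$, it follows that
$$\pm\tau\,Q_n\tilde\theta\le2Q_n(\psi_\pm\hat g). \tag{3.3}$$

**II.** Multiply the identity
$$2q_0\hat g=(\hat q-q_0)-\frac{(\hat q-q_0)^2}{\hat q+q_0}$$
by $\psi_\pm$ and integrate with respect to $\mu$. Using $\int(\hat q-q_0)\,d\mu=0$, relation (2.5) and $\psi_\pm\ge\frac12$, we get
$$2Q_0(\psi_\pm\hat g)\le\pm\tau\int\tilde\kappa\,d(\hat F_n-F_0)-\tfrac12\rho^2(\hat F_n). \tag{3.4}$$
Adding (3.3) and (3.4), for each choice of sign, gives
$$\tau\,\Big|Q_n\tilde\theta-\int\tilde\kappa\,d(\hat F_n-F_0)\Big|+\tfrac12\rho^2(\hat F_n)\ \le\ 2\max_\pm\,\big|(Q_n-Q_0)(\psi_\pm\hat g)\big|. \tag{3.5}$$

**III.** By Lemma 3.1 below, the two classes $\{\psi_\pm g_F:F\in\mathcal F\}$ are $Q_0$-Donsker. The right side of (3.5) is therefore $O_p(n^{-1/2})$, and so $\rho^2(\hat F_n)\to0$ in probability. By (3.1), $Q_0(\psi_\pm\hat g)^2\to0$ in probability. Now (E3) shows that the right side of (3.5) is in fact $o_p(n^{-1/2})$. Thus
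$$\int\tilde\kappa\,d(\hat F_n-F_0)=Q_n\tilde\theta+o_p(n^{-1/2}),\qquad\rho^2(\hat F_n)=o_p(n^{-1/2}).$$

**IV.** The continuous function $h_1+h_2$ is bounded away from zero by (D1). So (3.1) and step III show that the remainder in (F2) is $o_p(n^{-1/2})$ at $F=\hat F_n$, and (3.2) follows. Since $\tilde\theta$ is bounded and has mean zero, the central limit theorem finishes the proof. □

It remains to verify the Donsker property used in step III.

**Lemma 3.1** *Assume (D2) and (D3). If $\psi\ge0$ is bounded and measurable, the class $\{\psi g_F:F\in\mathcal F\}$ is $Q_0$-Donsker.*

**Proof:** We have $q_0\ge c(\beta-\alpha)$ for some $c>0$, and $h$, $h_1$ and $h_2$ are bounded. By (2.1),
$$\nu(A)=\int\{1_A(\alpha)+1_A(\beta)\}\,q_0^{-1/2}\,d\mu$$
is therefore a finite measure on $[0,M]$. By (E1), $\mathcal F$ is covered by at most $\exp(C/\eta)$ brackets $[F_l,F_u]$ whose widths $e=F_u-F_l$ satisfy $\int e^{3/2}d\nu\le\eta^{3/2}$.

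For $F$ in such a bracket we have $q_l\le q_F\le q_u$, where
$$q_l=\max\{F_l(\beta)-F_u(\alpha),0\},\qquad q_u=F_u(\beta)-F_l(\alpha),$$
and $q_u-q_l\le e(\alpha)+e(\beta)$. The map $q\mapsto(q-q_0)/(q+q_0)$ is increasing on $[0,\infty)$, takes values in $[-1,1]$, and has derivative at most $2/q_0$. It sends $[q_l,q_u]$ to a bracket $[g_l,g_u]$ for $g_F$ with
$$g_u-g_l\le2\min\Big\{1,\frac{e(\alpha)+e(\beta)}{q_0}\Big\}.$$
Since $\min(1,z)^2\le z^{3/2}$ for $z\ge0$,
$$Q_0(g_u-g_l)^2\le4\int\{e(\alpha)+e(\beta)\}^{3/2}q_0^{-1/2}\,d\mu\le4\sqrt2\int e^{3/2}\,d\nu\le4\sqrt2\,\eta^{3/2}.$$
The brackets $[\psi g_l,\psi g_u]$ thus have $L_2(Q_0)$-size $O(\eta^{3/4})$. Hence the logarithm of the bracketing number of the class at level $\epsilon$ is $O(\epsilon^{-4/3})$. Its square root is integrable at zero, so (E2) applies. □

## 4 Appendix

The following lemma serves only to match our definition of the NPMLE with the one in GG99. For the corresponding statement in the separated case, see Proposition 1 of GESKUS AND GROENEBOOM (1997).

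**Lemma 4.1** *Assume (D1) to (D3). With probability tending to one, no maximizer of the likelihood over $\mathcal F$ has an atom at $M$.*

**Proof:** Let $\eta=n^{-2/3}$. We have
$$Q_0\{\alpha>M-\eta,\ \beta=M\}=\int_{M-\eta}^M(1-F_0)h_2\,dv=O(\eta^2).$$
Also, for some $c>0$ and all large $n$,
$$Q_0\{M-\eta<\beta<M\}\ge\int_{M-\eta}^M\int_0^v\{F_0(v)-F_0(u)\}h(u,v)\,du\,dv\ge c\eta .$$
Indeed, the inner integral is continuous in $v$, and it is positive at $v=M$ because $h_1(M)=0$ forces $h_2(M)>0$.

Now $n\eta^2\to0$ and $n\eta\to\infty$. So, with probability tending to one, the sample contains no interval of the first kind and at least one interval $(\alpha_j,\beta_j]$ of the second kind. On this event every observed interval that contains $M$ also contains $\beta_j$. Moving an atom from $M$ to $\beta_j$ then lowers no factor of the likelihood and strictly raises the $j$th. All factors are positive at a maximizer, so a maximizer has no such atom. □

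## References

**Geskus, R.B. and Groeneboom, P.** (1996). *Asymptotically optimal estimation of smooth functionals for interval censoring, part 1*, Statistica Neerlandica, vol. 50, 69–88.

**Geskus, R.B. and Groeneboom, P.** (1997). *Asymptotically optimal estimation of smooth functionals for interval censoring, part 2*, Statistica Neerlandica, vol. 51, 201–219.

**Geskus, R.B. and Groeneboom, P.** (1999). *Asymptotically optimal estimation of smooth functionals for interval censoring, case 2*, Ann. Statist., vol. 27, 627–674.

**Groeneboom, P.** (2013). *Nonparametric (smoothed) likelihood and integral equations*, J. Statist. Plann. Inference, vol. 143; arXiv:1205.1984.

**Groeneboom, P.** (2025). *Nonparametric least squares estimators for interval censoring*, arXiv:2511.01103.

**Groeneboom, P. and Wellner, J.A.** (1992). *Information bounds and nonparametric maximum likelihood estimation*, Birkhäuser.

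**Huang, J. and Wellner, J.A.** (1995). *Asymptotic normality of the NPMLE of linear functionals for interval censored data, case 1*, Statistica Neerlandica, vol. 49, 153–163.

**Jewell, N.P.** (1982). *Mixtures of exponential distributions*, Ann. Statist., vol. 10, 479–484.

**Pfanzagl, J.** (1988). *Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures*, J. Statist. Plann. Inference, vol. 19, 137–158.

**van de Geer, S.** (1993). *Hellinger-consistency of certain nonparametric maximum likelihood estimators*, Ann. Statist., vol. 21, 14–44.

**van de Geer, S.** (1996). *Rates of convergence for the maximum likelihood estimator in mixture models*, J. Nonparametr. Statist., vol. 6, 293–310.

**van de Geer, S.** (1997). *Asymptotic normality in mixture models*, ESAIM: Probability and Statistics, vol. 1, 17–33.

**van der Laan, M.J.** (1994). *Proving efficiency of NPMLE and identities*, U.C. Berkeley Division of Biostatistics Working Paper 44.

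**van der Vaart, A.W.** (1991). *On differentiable functionals*, Ann. Statist., vol. 19, 178–204.

**van der Vaart, A.W.** (1998). *Asymptotic statistics*, Cambridge University Press.

**van der Vaart, A.W. and Wellner, J.A.** (1996). *Weak convergence and empirical processes*, Springer.
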